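# An Exponential Separation Between the Jastrow and Backflow Ansätze

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an exponential separation between the multi-determinant Slater–Jastrow ansatz and the backflow ansatz. The hard function is the ground state of a Coulomb Hamiltonian, namely a dilute gas of identical molecules with $N$ electrons, and error is measured in energy. With arbitrary orbitals and an arbitrary two-body Jastrow factor, a sum of $L$ spin-factorized determinants has energy error at least $cN-C\log(2L)$. A bound of the same form survives multiplication by any many-body factor with bounded logarithmic gradient. In contrast, for every $\epsilon$ and at a density independent of $N$, a single backflow term of size $\mathrm{poly}(N,1/\epsilon)$ has error $\epsilon N$. We also treat completely arbitrary nonnegative Jastrow factors, which covers fixed-node diffusion Monte Carlo. For orbitals in a fixed spline basis and well-separated molecules, bounded total error then requires $e^{\Omega(\sqrt N)}$ determinants.

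## 1 Introduction

Variational methods for the electronic Schrödinger equation minimize the energy over a parametric family of antisymmetric functions, so their accuracy is limited by what that family can express. Three families are in common use. The *Slater ansatz* is a sum of determinants. The *Jastrow ansatz* multiplies this sum by a symmetric factor, classically a product over pairs of electrons [1, 2]. The *backflow ansatz* lets every orbital depend on the whole configuration [3], and underlies most neural wavefunctions.

Zweig and Bruna [4] separated the first two families, using a function built from Schur polynomials. They asked whether separations hold for physical wavefunctions, and whether the more powerful ansätze can be separated. We address both questions together.

The usual argument for backflow is that a Jastrow factor cannot move the nodes of a wavefunction. This is not a lower bound, because additional determinants can move them. The two ingredients can also cooperate. The determinants only need to be accurate where the Jastrow factor is large, and elsewhere their sum may be huge and wrong. We show in Section 6 that this effect can reduce the number of determinants to $e^{O(\sqrt N\log N)}$. A lower bound must therefore control low-rank approximation in a weighted norm, with weights chosen by the opponent.

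**Main Contribution:** For a dilute gas of molecules with $N$ electrons and the full Coulomb interaction, we prove:

- The Jastrow ansatz has energy error proportional to $N$ unless it uses $e^{\Omega(N)}$ determinants. No regularity or size bound is placed on the orbitals or on the pair factors.
- One backflow term of polynomial size has an error per electron that is arbitrarily small at low density.
- With any nonnegative Jastrow factor and spline orbitals, the error per electron decays no faster than $1/\log^2L$, up to $L=e^{c\sqrt N}$.

## 2 Related Work

### 2.1 Quantum Monte Carlo and Neural Wavefunctions

Pair Jastrow factors [5] and long determinant expansions [6] are standard in quantum Monte Carlo [2]. Neural backflow [7, 8, 9] reaches high accuracy with few determinants. The evidence for its advantage has been numerical. Studies of fermion nodes [10, 11] indicate that exact nodes couple the two spin species. Lemma 5.3 proves a local statement of this kind.

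### 2.2 Antisymmetric Ansätze

Hutter [12] showed that one backflow determinant is universal if discontinuous orbitals are allowed. Carleo and Rossi [13] showed that one fixed complex determinant, times an unrestricted complex symmetric function, is dense in $H^1$. A lower bound on the number of determinants must therefore assume something about the prefactor. Our two theorems assume pair structure (up to a Lipschitz term) and nonnegativity, respectively. Our upper bound uses the codimension-two cutoff idea of [13].

### 2.3 Architecture Separations

The closest work is [4]. Huang, Landsberg and Lu [14] limit exact representation by polynomial backflow. Recent papers prove exponential lower bounds on the approximate Gaussian rank of product states [15, 16]. The lower bounds in [4, 15, 16] concern plain linear combinations and allow no Jastrow factor. We know of no earlier superpolynomial lower bound for the multi-determinant Jastrow ansatz.

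We borrow three ideas from combinatorics and complexity: rescaling a matrix before applying a spectral bound, from Forster [17]; the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy [18]; and planting a structure on a random small set, in the spirit of the spread lemma [19].

## 3 Preliminaries and Main Theorem

### 3.1 Antisymmetric Ansätze

Let $x$ and $y$ list the positions in $\mathbb R^3$ of the spin-up and spin-down electrons. Write $z=(x,y)$, with $z_i$ the position of electron $i$. Wavefunctions are antisymmetric in $x$ and in $y$ separately. As is standard for spin-free Hamiltonians [2], the Slater ansatz with $L$ terms is

$$F(x,y)=\sum_{l=1}^L\det[f^l_j(x_i)]\,\det[\tilde f^l_j(y_i)].\tag{1}$$

The orbitals are arbitrary measurable complex functions. We say a function has *rank* at most $L$ if it is a sum of $L$ products $A(x)B(y)$. Thus (1) has rank at most $L$.

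The Jastrow ansatz is $\psi=JF$, where

$$J(z)=e^{U(z)}\prod_{i<j}w_{ij}(z_i,z_j),\qquad |\mathrm{Re}\,U(z)-\mathrm{Re}\,U(z')|\le\Lambda\sum_i|z_i-z_i'|.\tag{2}$$

The $w_{ij}$ are arbitrary measurable complex functions, which may vanish or be unbounded. The case $\Lambda=0$ contains the classical Jastrow factor with all its electron–nucleus and electron–electron–nucleus terms. The function $U$ may be a neural network of any size.

A single backflow term is $\det[\phi_j(x_i;z)]\det[\tilde\phi_j(y_i;z)]$, where the dependence on $z$ is invariant under permutations of like spins. Its size is that of a network computing the orbitals with affine, ReLU, product, $\exp$ and $\log$ gates.

### 3.2 The Hamiltonian

A molecule is a finite set of fixed nuclei with total charge $n$. Let $H^{(k)}$ be its Coulomb Hamiltonian with $k$ electrons, with kinetic energy $-\frac12\Delta$ and including nuclear repulsion. Let $e$ be the ground state energy of $H^{(n)}$ and $\Pi$ the projection onto its finite-dimensional ground space. Set $\Pi=0$ when $k\ne n$.

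**Definition 3.1.** A molecule is *stable* if there are $\mu<0$ and $\gamma>0$ with
$$H^{(k)}-\mu(k-n)\ge e+\gamma(1-\Pi)\qquad\text{for all }k\ge0.$$
It is *admissible* if, in addition, $n\ge3$, there is at most one ground state $g$ for each pair of spin populations, and each such $g$ is nonzero at some configuration with $x_1=y_1$.

In words, the molecules do not spontaneously exchange charge, the ground state is nondegenerate apart from spin, and opposite spins can meet. Ordinary systems such as Li, Be and H$_2$O are expected to qualify. Lemma 5.2 gives an example for which we prove it. We take each $g$ real and normalized.

The *gas* consists of $M$ translates of the molecule, with centers at mutual distance at least $a$, and $N=nM$ electrons. Let $\mathcal E(\psi)$ be the Rayleigh quotient of its full Coulomb Hamiltonian, and $E_0$ its ground state energy. Constants $c,C>0$ depend only on the molecule unless stated otherwise.

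### 3.3 Theorem Statement

**Theorem 3.2.** *Fix an admissible molecule, and let $M\ge1$ and $a\ge C$.*

1. *Every nonzero $\psi=JF\in H^1$ of the form (1), (2) satisfies*
$$\mathcal E(\psi)-E_0\ \ge\ \Big(\frac{c}{(1+\Lambda)^3}-\frac Ca\Big)N-C\log(2L).$$
2. *For every $\epsilon\in[1/a,1/2]$, a single backflow term of size $\mathrm{poly}(N,1/\epsilon)$ satisfies $\mathcal E(\psi)-E_0\le C\epsilon N$. If $n=3$, its orbitals can be taken real.*

So for fixed $\Lambda$ and a large fixed spacing $a$, the Jastrow ansatz needs $e^{\Omega(N)}$ determinants to match one backflow term. This order is optimal, since $(1/\epsilon)^{CN}$ determinants reach error $C\epsilon N$ (Section 5.6).

The second theorem removes all structure from $J$ and restricts the orbitals instead. A *spline of degree $d$ and mesh $h\le1$* is a function that is a polynomial of degree at most $d$ on each cube of the grid $h\mathbb Z^3$.

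**Theorem 3.3.** *Fix an admissible molecule and $d$, and let $a\ge C$. There is $c_d>0$ with the following property. Let $\psi=JF\in H^1$ be nonzero, where $J\ge0$ is any measurable function and the orbitals of $F$ are splines of degree $d$ and mesh $h$. If $\log^2(2L)\le c_dh^3N$, then*
$$\mathcal E(\psi)-E_0\ \ge\ \Big(\frac{c_d\,h^3}{\log^2(2L)}-\frac Ca\Big)N.$$

For $a\ge N$, bounded total error therefore requires $L\ge\exp(\Omega(\sqrt{h^3N}))$. Fixed-node and fixed-phase diffusion Monte Carlo minimize over $J\ge0$, so the theorem applies to both.

### 3.4 Cited Results

**(A) Regularity.** A real molecular eigenfunction $g$ is continuous and lies in $H^2$. It is analytic on the set $\mathcal O$ of configurations without collisions. The set $\{g=0,\nabla g=0\}\cap\mathcal O$ has Hausdorff codimension at least two [20]. Near a configuration whose only collision is $x_1=y_1$, one has $g=\alpha+|x_1-y_1|\beta$ with $\alpha,\beta$ analytic [21, Theorem 1.4 and Remark 1.6].

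**(B) Scaling** [22]. The rows and columns of a positive matrix can be rescaled so that all row and column averages equal $1$.

**(C) Convex distance** [23]. On a finite product probability space, let
$$\mathrm{dist}(\omega,S)=\sup_{\|\alpha\|_2\le1}\ \min_{\omega'\in S}\sum_{b:\,\omega_b\ne\omega_b'}\alpha_b.$$
Then $\mathbb P(S)\,\mathbb E\,e^{\mathrm{dist}(\omega,S)^2/4}\le1$.

**(D) Sampling** [24]. If $T$ is a uniform $t$-subset of $[m]$, $S\subset[m]$ and $K\ge1$, then $\mathbb EK^{|T\cap S|}\le e^{(K-1)t|S|/m}$.

**(E) Markov and Remez inequalities** (see [25]). Let $P$ have degree at most $d$ in each of two variables, with $\sup|P|=1$ on $[-4,4]^2$. On that square, $|\nabla P|\le C_d$, and $\{|P|\le e^{-s}\}$ has area at most $C_de^{-c_ds}$.

## 4 Proof Sketch

In a state of low energy, most molecules are in their ground state. It therefore suffices to show that $JF$ has exponentially small overlap with a product $G$ of molecular ground states.

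The electron–electron cusp forces the nodal surface of $g$ to depend jointly on three electrons, not all of one spin. Near such a node, give each of the three electrons two possible positions, indexed by bits $u,v,s$. Then $\log|g|$ contains the monomial $uvs$, which no pair factor can produce. Doing this on many molecules turns $F$ into a matrix of rank at most $L$ that should resemble $G/J$.

The entries of $|G/J|$ may have wildly different sizes. We rescale rows and columns to balance them, and show by complex interpolation that the cubic terms make the balanced matrix have exponentially small spectral norm.

This proves inapproximability, but under the wrong measure, because the balancing depends on $J$. To fix this, we balance only on a random small fraction of the molecules. Since $J$ is a pair product, the balanced measure does not depend on the other molecules. The average of these measures is then close enough to the right one.

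For arbitrary $J\ge0$ only the sign of $F$ is constrained. Here we use the fact that correlating $x$ with $y$, at fixed marginals, cannot much increase the typical size of a low-rank function. A piecewise polynomial with the correct nodes violates this, since a suitable correlation keeps the electrons away from the nodes.

## 5 Proof

### 5.1 Building the Hard Function $G$

Let $\varrho=a/10$. Choose smooth $\chi_0,\dots,\chi_M\ge0$ with $\sum\chi_b^2=1$ and $\sum|\nabla\chi_b|^2\le C/a^2$. For $b\ge1$, require $\chi_b$ to equal $1$ within distance $2\varrho$ of the $b$th center and to vanish beyond $3\varrho$. For $a\ge C$, each nucleus lies within $\varrho$ of its center.

For normalized $\psi$ and a labeling $\lambda$ of the electrons by $\{0,\dots,M\}$, put $\psi_\lambda=\psi\prod_i\chi_{\lambda(i)}(z_i)$. Then $\sum_\lambda\|\psi_\lambda\|^2=1$. Let $\Pi_b$ be the translate of $\Pi$ acting on the electrons labeled $b$, and let $N_0$ count the electrons labeled $0$. These operators commute. Measuring them defines a random set $B=\{b:\Pi_b=0\}$ of bad molecules, with

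$$\mathbb P(S\cap B=\emptyset)=\sum_\lambda\Big\|\prod_{b\in S}\Pi_b\,\psi_\lambda\Big\|^2.\tag{3}$$

**Lemma 5.1.** *Let the molecule be stable and $a\ge C$. A state $\psi$ with any number $N'$ of electrons satisfies*
$$\mathcal E(\psi)-\mu(N'-N)\ge Me+c\,\mathbb E(|B|+N_0)-CM/a.$$
*If an $n$-electron state has molecular energy $\hat e$ and is supported within $\varrho$ of the center, then the antisymmetrized product of its translates has energy at most $M\hat e+CM/a$.*

*Proof.* With $1_s$ the indicator of the ball of radius $s$, we have [26]
$$\frac1{|p|}=\frac1\pi\int_0^\infty(1_s*1_s)(p)\,s^{-5}\,ds.$$
Split the integral at $s=\varrho/2$. The long-range part is positive definite and bounded by $C/a$. Its total contribution, over electrons and nuclei, is therefore at least $-C(N'+M)/a$. The short-range part is nonnegative and has range $\varrho$.

Apply the IMS localization formula, at a cost $CN'/a^2$. An electron now feels only the nuclei of the molecule whose label it carries. Drop the repulsion between different labels and the kinetic energy of label $0$. Each electron labeled $0$ then contributes at least $|\mu|-C/a$. A molecule with $k$ electrons contributes
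$$H^{(k)}_{\rm short}-\mu(k-n)-C(k+1)/a.$$
The negative one-electron eigenvalues tend to zero, so $H^{(k)}_{\rm short}\ge-o(k)$ uniformly in $a$. Hence the contribution exceeds $e+\gamma$ for $k$ above some constant $k_0$. For $k\le k_0$ we have $H^{(k)}_{\rm short}\ge H^{(k)}-C/a$, and stability applies. This proves the first claim.

For the product state, the energy between molecules is classical because the supports are disjoint. By Newton's theorem it is unchanged if every charge is smeared over a ball of radius $\varrho$. The smeared charge $q_b$ of molecule $b$ is neutral, bounded by $C\varrho^{-3}$, and supported in a ball $O_b$ of radius $2\varrho$. Poincaré's inequality gives $|\int q_b\varphi|\le C\varrho^{-1/2}\|\nabla\varphi\|_{L^2(O_b)}$. The balls are disjoint, so by duality the Coulomb energy of $\sum_bq_b$ is at most $CM/\varrho$. This bounds the energy between molecules from above. ∎

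Smoothly cutting off a ground state at distance $R_0$ raises its energy by $O(R_0^{-2})$. Hence $E_0\le Me+CM/a$, and every $N$-electron state satisfies

$$\mathcal E(\psi)-E_0\ge c\,\mathbb E|B|-CM/a.\tag{4}$$

**Lemma 5.2.** *Some arrangement of three protons is admissible.*

*Proof.* For one proton, the ground state energies are $E(0)=0$, $E(1)=-\frac12$, and $E(k)=E(2)>-1$ for $k\ge2$ [27]. So hydrogen is stable for any $\mu\in(-\frac12,E(2)+\frac12)$.

The proof of Lemma 5.1 also applies to two different molecules that are stable with the same $\mu$. Let their ground spaces have dimensions $d_1,d_2$. At large distance, the min-max principle shows that $H-\mu(N'-N)$ has exactly $d_1d_2$ low eigenvalues, all in the neutral sector, followed by a uniform gap. The union is therefore stable with the same $\mu$.

Two distant protons thus form a stable molecule. By Perron–Frobenius its ground state is unique and strictly positive. Add a third proton much farther away. The ground space now has dimension two, with one state for each of the spin populations $(2,1)$ and $(1,2)$. As the distance grows, each state approaches the corresponding product in $L^2$, hence locally uniformly by elliptic regularity. The product is nonzero when the first two electrons coincide. ∎

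### 5.2 The Nodal Surface

The next lemma rests on the mismatch between the $s$-wave and $p$-wave cusp conditions [28].

**Lemma 5.3.** *Each ground state $g$ of an admissible molecule has a zero $z^*\in\mathcal O$ at which $\nabla_ig\ne0$ for three electrons $i$, not all of the same spin.*

*Proof.* Exchanging the spins if necessary, assume there are at least two spin-up electrons. Suppose the claim fails.

*The zeros lie on cylinders.* Call a zero in $\mathcal O$ regular if $\nabla g\neq0$, and let $I=\{i:\nabla_ig\ne0\}$. By the maximum principle, $g$ changes sign near every zero in $\mathcal O$. By (A), regular zeros are then dense among these zeros. Since $I$ is lower semicontinuous, so are the regular zeros at which $I$ is locally constant.

Near such a zero, the nodal set is invariant under moving the electrons outside $I$. By analyticity, $g$ remains zero wherever those electrons are placed. By our assumption, $I$ contains only one spin or is a pair of opposite spins. Taking closures, every zero $(x,y)\in\mathcal O$ satisfies one of the following:

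- $g(x,\cdot)\equiv0$;
- $g(\cdot,y)\equiv0$;
- some $(x_i,y_j)$ lies in the closed set $Z=\{(p,q):g\equiv0\text{ on }\{x_1=p,\,y_1=q\}\}$.

Choose $(x^0,y^0)$ with $g\ne0$ whose only collision is $x_1^0=y_1^0=p$. No pair $(x^0_i,y^0_j)$ lies in $Z$, and $g(\cdot,y^0)\not\equiv0$. Both facts remain true if we replace $x_2^0$ by $p$. Take a small product neighborhood of the resulting point, in which $x_1,x_2,y_1$ range over the same ball. There every zero in $\mathcal O$ satisfies $g(x,\cdot)\equiv0$.

*A cylinder through a collision.* This neighborhood contains a regular zero with $(\nabla_{x_1}g,\nabla_{x_2}g)\ne0$. Otherwise, the argument above shows that $g$ vanishes identically on every $(x_1,x_2)$-slice through a zero in $\mathcal O$. But a slice on which $g\not\equiv0$ contains such a zero, by antisymmetry.

So let $(x^*,y)$ be a regular zero in the neighborhood with, say, $\nabla_{x_1}g\ne0$, and put $\varphi(x)=g(x,y)$. For $x$ near $x^*$ and any $y'$ in the neighborhood, $g(x,y')$ vanishes away from collisions exactly when $\varphi(x)=0$. Move $y_1$ to $x_1^*$, and take this configuration as the origin.

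*The cusp rules it out.* Let $r=x_1-y_1$ and expand $\varphi=\ell+\varphi_2+\cdots$ in homogeneous terms. By (A), $g=\sum_kg_k$ with $g_k=\alpha_k+|r|\beta_{k-1}$ homogeneous of degree $k$. The Schrödinger equation reads $\Delta g=(2/|r|+W)g$ with $W$ analytic.

The lowest nonzero $g_k$ is harmonic, because $\{r=0\}$ is removable. It vanishes on $\{\ell=0\}$ and has one sign on $\{\ell>0\}$. Its restriction to the hemisphere is therefore the first Dirichlet eigenfunction. Thus the lowest term is $g_1=\kappa\ell$ with $\kappa\ne0$.

The next order gives $\Delta g_2=2\kappa\ell/|r|$. The odd part of this identity is
$$4\beta_1+2r\cdot(\nabla_{x_1}-\nabla_{y_1})\beta_1=2\kappa\ell.$$
Since $g-\kappa\varphi$ vanishes on $\{\varphi=0\}$, its leading part $\alpha_2-\kappa\varphi_2+|r|\beta_1$ vanishes on $\{\ell=0\}$. Taking odd parts again gives $\beta_1=\kappa'\ell$. Therefore
$$(4\kappa'-2\kappa)\ell+2\kappa'\,r\cdot\nabla_{x_1}\ell=0.$$
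Only the last term depends on $y_1$, and $\nabla_{x_1}\ell\ne0$. So $\kappa'=0$, and then $\kappa=0$, a contradiction. ∎

Fix vectors $e_1,e_2,e_3$ in configuration space, each moving one of these three electrons, with $e_i\cdot\nabla g(z^*)=1$. Order them so that $e_1,e_2$ move one spin and $e_3$ moves the other. Below we work in a ball around $z^*$ on which $|e_i\cdot\nabla g-1|\le10^{-3}$.

### 5.3 Weighted Low-Rank Matrices

Let $\Omega=\{0,1\}^3$. Give $\Omega^m$ the uniform measure, and write its points as $\omega=(u,v,s)$ with $u,v,s\in\{0,1\}^m$. We view functions on $\Omega^m$ as matrices with rows $(u,v)$ and columns $s$. Operator norms are those of the corresponding integral operators for the uniform probability measures.

**Proposition 5.4.** *Let $K=\exp(\sum_b\tau_bu_bv_bs_b+Q)$, where $\tau_b\in[0.1,0.2]$ and $Q$ is any real polynomial of degree at most two. Let $F$ have rank at most $L$, and put $R=|F|/K$. Then, with absolute constants,*
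$$\mathbb ER\le C\sqrt L\,e^{-cm}\,(\mathbb ER^2)^{1/2}.$$

*Proof.* **Step 1: balancing.** For $T\subset[m]$ of size $t$, let $K_T$ be $K$ with the bits outside $T$ set to zero. By (B), rescale the rows and columns of $K_T^2$ to obtain a function $p_T$ on $\Omega^T$ with row and column averages $1$. We claim that for an absolute $c_1\in(0,1]$,

$$\|\sqrt{p_T}\|_{\rm op}\le2e^{-c_1t}.\tag{5}$$

The entire function $f(\zeta)=\mathbb E\,p_T^\zeta$ satisfies $|f|\le1$ on the strip $0\le\mathrm{Re}\,\zeta\le1$. For real $\theta$, the function $p_T^{i\theta}$ is $\prod_be^{2i\theta\tau_bu_bv_bs_b}$ times unimodular functions of $(u,v)$, of $(u,s)$ and of $(v,s)$. Three applications of Cauchy–Schwarz remove these factors:
$$|f(i\theta)|^8\le\prod_{b\in T}\mathbb E\,e^{2i\theta\tau_b(u_b-u_b')(v_b-v_b')(s_b-s_b')}=\prod_{b\in T}\frac{7+\cos2\theta\tau_b}{8}.$$
For $\theta\in[8,11]$ every cosine is negative, so $|f(i\theta)|\le(7/8)^{t/8}$. This boundary segment has positive harmonic measure seen from $1/2$, and $\log|f|$ is subharmonic. Hence $\mathbb E\sqrt{p_T}=f(1/2)\le e^{-3c_1t}$.

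Split $\sqrt{p_T}$ according to whether $p_T\le e^{2c_1t}$. The small part has squared Hilbert–Schmidt norm at most $e^{c_1t}\mathbb E\sqrt{p_T}\le e^{-2c_1t}$. The large part is entrywise at most $e^{-c_1t}p_T$, and $\|p_T\|_{\rm op}=1$. This proves (5).

**Step 2: the bound under a balanced measure.** Fix $T'\subset T$ and $\xi\in\Omega^{T'}$, and let $q=p_T(\cdot,\xi)$ on $\Omega^{T\setminus T'}$. Extending test functions by zero gives $\|\sqrt q\|_{\rm op}\le8^{|T'|/2}\|\sqrt{p_T}\|_{\rm op}$.

Now fix $\omega$ arbitrarily outside $T\setminus T'$. Because $Q$ has degree two, changing the fixed bits multiplies $K$ only by functions of single free bits. So on this subcube $\sqrt q\,R=|\tilde F|$, where $\tilde F$ is $F$ with rows and columns rescaled. Write the singular value decomposition $\tilde F=\sum_{l\le L}\sigma_lA_l\otimes B_l$. Averaging over the subcube,
$$\mathbb E[qR]\le\sum_l\sigma_l\,\mathbb E\big[\sqrt q\,|A_l|\,|B_l|\big]\le\sqrt L\,\|\sqrt q\|_{\rm op}\,(\mathbb E[qR^2])^{1/2}.$$

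Put each site of $T$ into $T'$ independently with probability $\eta=c_1/7$, take $\xi$ uniform, and define
$$\tilde p_T(\omega)=\mathbb E_{T',\xi}\,p_T(\omega_{T\setminus T'},\xi).$$
We have $\mathbb E\,8^{|T'|}\le e^{c_1t}$. By Cauchy–Schwarz, every event $\mathcal A$ that depends only on sites outside $T$ satisfies

$$\mathbb E[\tilde p_T1_{\mathcal A}R]\le2\sqrt L\,e^{-c_1t/2}\,(\mathbb E[\tilde p_T1_{\mathcal A}R^2])^{1/2}.\tag{6}$$

The function $\tilde p_T$ has mean one. As a function of a single site it has the form $(1-\eta)h+\eta\,\mathbb Eh$ with $h>0$. So changing one site changes it by a factor of at most $8/\eta$.

**Step 3: averaging over $T$.** Let $t=\lfloor\vartheta m\rfloor$, for a small absolute constant $\vartheta$ chosen below. Let $\rho$ be the average of $\tilde p_T$ over all $t$-subsets $T$, and put $A=e^{c_1t/6}$. We may assume $A\ge16$, since the proposition is trivial for bounded $m$. We show that $\rho$ rarely leaves $[2/A,A]$.

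Averaging $\tilde p_T$ over all but $j$ sites of $T$ gives at most $8^j$. In a product $\tilde p_{T_1}\cdots\tilde p_{T_k}$, average first over the sites that belong only to $T_k$, then over those left only in $T_{k-1}$, and so on. With (D), this gives

$$\mathbb E\rho^k\le\mathbb E\prod_{j=2}^k8^{|T_j\cap(T_1\cup\dots\cup T_{j-1})|}\le e^{7k^2\vartheta t}.\tag{7}$$

Fix an integer $k\ge30/c_1$ and require $7k^2\vartheta\le1$. Let $\mathcal A_T$ be the event that $\rho\le A$ at every point agreeing with $\omega$ outside $T$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal A_T^c)\le8^tA^{-k}e^t\le e^{-t}.$$

For the lower tail, let $S=\{\rho<2/A\}$. By (7) and the Paley–Zygmund inequality, $\mathbb P(\rho\ge\frac12)\ge\frac14e^{-28\vartheta t}$. Take $\omega$ with $\rho(\omega)\ge\frac12$. Weight the sets $T$ in proportion to $\tilde p_T(\omega)$, and let $\alpha_b$ be the probability that $b\in T$. Then $\|\alpha\|_2\le\sqrt t$. For $\omega'\in S$, Jensen's inequality gives
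$$\frac4A\ge\frac{\rho(\omega')}{\rho(\omega)}\ge\exp\Big(-\log(8/\eta)\sum_{b:\,\omega_b\ne\omega'_b}\alpha_b\Big).$$
Hence $\mathrm{dist}(\omega,S)\ge c_2\sqrt t$, where $c_2=c_1/(12\log(8/\eta))$. Require also $\vartheta\le c_2^2/224$. Then (C) gives $\mathbb P(S)\le4e^{-c_2^2t/8}$.

**Step 4: conclusion.** Let $\rho'$ be the average of $\tilde p_T1_{\mathcal A_T}$. Then $\rho'\le A$ everywhere. Since $\tilde p_T$ and $\mathcal A_T$ are independent, $\mathbb E(\rho-\rho')\le e^{-t}$. Therefore
$$\mathbb P(\rho'<1/A)\le\mathbb P(S)+Ae^{-t}\le Ce^{-ct}.$$
Averaging (6) over $T$ gives $\mathbb E[\rho'R]\le2\sqrt{LA}\,e^{-c_1t/2}(\mathbb ER^2)^{1/2}$. Finally,
$$\mathbb ER\le A\,\mathbb E[\rho'R]+\mathbb P(\rho'<1/A)^{1/2}(\mathbb ER^2)^{1/2}\le\big(2\sqrt L\,e^{-c_1t/4}+Ce^{-ct}\big)(\mathbb ER^2)^{1/2}.\qquad∎$$

### 5.4 Deriving the Bound

**Proposition 5.5.** *Let $G=g_1\otimes\dots\otimes g_M$, where each $g_b$ is a translate of a ground state of an admissible molecule. If $F$ has rank at most $L$ and $J$ has the form (2), then*
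$$\int|G|\,|JF|\le C\sqrt L\,e^{-cM/(1+\Lambda)^3}\,\|JF\|.$$

*Proof.* At least $M/(n+1)$ factors are translates of the same $g$. For small $\delta$, draw $z$ uniformly from the part of a fixed small ball around $z^*$ where $\delta\le g\le1.001\delta$. This slab has volume at least $c\delta$. Form the cube with vertices
$$z+\delta(ue_1+ve_2+se_3),\qquad(u,v,s)\in\Omega.$$
At these vertices, $g=\delta(1+u+v+s)$ up to relative error $10^{-3}$. So the coefficient of $uvs$ in the multilinear expansion of $\log g$ is within $0.01$ of $\log(32/27)$, and lies in $[0.1,0.2]$.

Let $\nu$ be the law of a uniform vertex of this random cube. Its density is at most $C/\delta$, and it is supported in $\{g\ge\delta\}$. Hence $g^2dz=\kappa\nu+(1-\kappa)\nu'$, with $\kappa=c\delta^3$ and some probability measure $\nu'$.

We can therefore sample from $G^2$ in two stages. First, declare each copy of $g$ active with probability $\kappa$, draw a cube for each active molecule, and draw the positions of all other molecules. Second, choose a uniform point of $\Omega^m$, where $m$ is the number of active molecules.

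Condition on the first stage. Then $F$ is a matrix of rank at most $L$. Each electron depends on at most one bit, so $K=|G|/\prod|w_{ij}|$ has the form required in Proposition 5.4. (If some $w_{ij}$ vanishes, add a positive constant to each $|w_{ij}|$ and let it tend to zero.) Also, $\mathrm{Re}\,U$ varies by at most $C\Lambda\delta m$. Take $\delta$ to be a small multiple of $1/(1+\Lambda)$. Proposition 5.4 then gives
$$\mathbb E_\omega|JF/G|\le C\sqrt L\,e^{-cm}\,(\mathbb E_\omega|JF/G|^2)^{1/2}.$$
Average over the first stage and apply Cauchy–Schwarz. Since $m$ is binomial, $\mathbb Ee^{-2cm}\le e^{-c'\kappa M}$, and the claim follows. ∎

*Proof of Theorem 3.2(1).* Fix $S\subset[M]$, a labeling $\lambda$, and the positions of the electrons with labels outside $S$. In the remaining variables, $\psi_\lambda$ is again a factor (2) times a function of rank at most $L$. On these variables, $\prod_{b\in S}\Pi_b$ is either zero or the projection onto one product of ground states. So (3) and Proposition 5.5 give
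$$\mathbb P(S\cap B=\emptyset)\le CL\,e^{-\kappa|S|},\qquad\kappa=c/(1+\Lambda)^3.$$
Average over a uniformly random subset $S$ and use Jensen's inequality:
$$2^{-\mathbb E|B|}\le\mathbb E\,2^{-|B|}\le CL\Big(\frac{1+e^{-\kappa}}2\Big)^M.$$
Thus $\mathbb E|B|\ge c\kappa M-C\log(2L)$, and (4) completes the proof. ∎

### 5.5 Arbitrary Jastrow Factors

In this subsection, constants may also depend on $d$.

**Lemma 5.6.** *Let $P(x,y)$ have rank at most $L$, and let $\pi$ be any coupling of probability measures $\alpha$ and $\beta$. For $s>0$ and an integer $k\ge1$,*
$$\pi(|P|>Ls)\le\frac L{k+1}+k\,(\alpha\otimes\beta)(|P|>s).$$

*Proof.* Draw $(x^0,y)$ from $\pi$, and $x^1,\dots,x^k$ independently from $\alpha$. Among the rows $P(x^i,\cdot)$, choose a basis of their span with maximal volume, breaking ties at random. By exchangeability, row $0$ is chosen with probability at most $L/(k+1)$. Otherwise, Cramer's rule writes it as a combination of at most $L$ other rows with coefficients of modulus at most one. In that case $|P(x^0,y)|\le L\max_{i\ge1}|P(x^i,y)|$. ∎

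**Proposition 5.7.** *Let $G$ be a product of $m$ translates of $g$. Let $F$ be real, of rank at most $L$, and a spline of degree $d$ and mesh $h$ in each electron. If the set $\{FG\le0\}$ has $G^2$-measure at most $1/100$, then $\log(2L)\ge c\sqrt{mh^3}$.*

*Proof.* **Frames.** Draw $z$ from surface measure on a small patch of the nodal surface around $z^*$, and consider the square
$$z+\eta h(\sigma e_1+\sigma'e_3),\qquad(\sigma,\sigma')\in[-4,4]^2.$$
The patch is a graph in the direction $e_2$, so the positions of the two moving electrons have bounded density. For a small constant $\eta$, each of them stays in one mesh cube with probability at least $1/2$. Condition on this event.

On the square, both partial derivatives of $g/(\eta h)$ are within $10^{-3}$ of $1$. Draw $\sigma_0$ uniformly from $[0,1]$, and let $(\sigma_0,\sigma_0')$ be the corresponding zero of $g$. We call $(z,\sigma_0)$ a frame. For a small constant $\varepsilon$ chosen below, put
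$$I=\sigma_0+[\varepsilon,2\varepsilon],\qquad I'=\sigma_0'+[\varepsilon,2\varepsilon],\qquad O=[2,3].$$
Let $\pi_0$ be the equal mixture of the uniform laws on $I\times I'$, $I\times O$, $O\times I'$ and $O\times O$. Let $\pi_1$ be the equal mixture on $I\times O$ and $O\times I'$. Then $\pi_0$ is a product measure, and $\pi_1$ has the same marginals.

**Planting.** Take a uniform point in any one of these four rectangles, or in the reflection of $I\times I'$ through $(\sigma_0,\sigma_0')$. Averaged over the frame, its law has density at most $C\varepsilon^{-2}/h$, and it is supported in $\{|g|\ge\eta h\varepsilon\}$. So this law is at most $Kg^2dz$, with $K=C(\varepsilon)h^{-3}$.

Let $t=\lfloor\sqrt{m/K}\rfloor$. If $t=0$ there is nothing to prove. Choose a random ordered list of $t$ distinct molecules, give each an independent frame, and sample all other molecules from $g^2$. Suppose each listed molecule follows some mixture of the five laws above. By (D), the resulting law has a density with respect to $G^2$ whose second moment is at most $\mathbb EK^{|T\cap T'|}\le3$, where $T,T'$ are independent $t$-subsets. By Cauchy–Schwarz,

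$$\mathbb P(FG\le0)\le\sqrt{3/100}<1/4.\tag{8}$$

Given the list, the frames and the other molecules, $F$ is a polynomial $P(\sigma,\sigma')$ on $[-4,4]^{2t}$ of rank at most $L$. Put $X=\log|P|$, or $X=0$ if $P\equiv0$. We bound
$$\Gamma=\mathbb E_{\pi_1^{\otimes t}}X-\mathbb E_{\pi_0^{\otimes t}}X$$
in two ways.

**Upper bound.** Fix all molecules but one. By (E), the difference between $X$ and its maximum over the remaining square has an exponential tail under $\pi_0$ and $\pi_1$, uniformly in the fixed variables. By Jensen's inequality, the martingale differences of $X$ then have uniformly bounded conditional exponential moments. So under either product measure,
$$\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{C\theta^2t}\qquad\text{for }|\theta|\le c.$$
Under $\pi_0^{\otimes t}$, it follows that $X$ exceeds its mean by $C(\sqrt{t\log2L}+\log2L)$ with probability at most $1/(16L)$. Lemma 5.6 with $k=4L$ then bounds a median of $X$ under $\pi_1^{\otimes t}$. Any median is within $C\sqrt t$ of the mean. Hence
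$$\Gamma\le C\big(\sqrt{t\log2L}+\log2L\big).$$

**Lower bound.** Replace $\pi_0$ by $\pi_1$ one molecule at a time. Each step changes $\mathbb EX$ by the expectation of
$$\tfrac14\big(X_{I\times O}+X_{O\times I'}-X_{I\times I'}-X_{O\times O}\big),$$
where subscripts denote averages over that molecule. Let $X^*$ be the maximum of $X$ over its square. It does not depend on that molecule's $\sigma_0$.

After averaging over $\sigma_0$, the first two laws have densities bounded independently of $\varepsilon$. So by (E) the first two terms are each at least $X^*-C_0$ on average, with $C_0$ independent of $\varepsilon$. Also $X_{O\times O}\le X^*$.

A point of $I\times I'$ and its reflection give opposite signs to $G$. By (8), they give opposite signs to $F$ with probability at least $1/2$. On that event, the gradient bound in (E) gives $X\le X^*-\log(1/(C_0\varepsilon))$. Each step therefore contributes at least
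$$\tfrac14\big(\tfrac12\log(1/(C_0\varepsilon))-2C_0\big)$$
in expectation. Choose $\varepsilon$ so that this is at least $1$. Then $\mathbb E\Gamma\ge t$, and the upper bound gives $\log2L\ge ct$. ∎

*Proof of Theorem 3.3.* Let $m=\lceil C_1h^{-3}\log^2(2L)\rceil$ with $C_1$ large, and let $m'=(n+1)m$. For small $c_d$, the hypothesis ensures $m'\le M$. Suppose $\mathbb E|B|<M/(100m')$. Then some $S$ of size $m'$ has $\mathbb P(S\cap B=\emptyset)>0.99$.

By (3), we can fix a labeling and the electrons with labels outside $S$ so that $\|G-\zeta\psi_\lambda\|^2\le1/100$. Here $G$ is a product of $m'$ ground states and $\zeta\in\mathbb C$. Since $J$ and the $\chi_b$ are nonnegative, $|G-\zeta\psi_\lambda|\ge|G|$ wherever $G\,\mathrm{Re}(\zeta F)\le0$. That set thus has $G^2$-measure at most $1/100$.

At least $m$ factors of $G$ are translates of one $g$. Fix the other molecules so that the same bound holds conditionally. The function $\mathrm{Re}(\zeta F)$ has rank at most $2L$, which contradicts Proposition 5.7 when $C_1$ is large. Hence $\mathbb E|B|\ge M/(100m')$, and (4) completes the proof. ∎

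### 5.6 Efficiency of Representing $G$

*Proof of Theorem 3.2(2).* Cut off a ground state $g$ so that all electrons lie in $Q=[-R_0,R_0]^3$, with $R_0=C\epsilon^{-1/2}$. This costs energy $O(\epsilon)$. The result is bounded in $H^2$. It is therefore within $\epsilon$ in $H^1$ of a continuous piecewise multilinear function $\hat g$, supported in $Q^n$, on a grid of mesh $c\epsilon$. Antisymmetrize $\hat g$. It is a sum of $\mathrm{poly}(1/\epsilon)$ products of hat functions, and $\|\hat g\|_{W^{1,\infty}}\le\mathrm{poly}(1/\epsilon)$.

Let $\theta$ be a piecewise multilinear cutoff equal to $1$ on $Q$ and supported in $[-R_0-1,R_0+1]^3$. Since $\epsilon\ge1/a$, this support lies within $\varrho$ of the center. We describe the orbitals of a molecule centered at the origin. Those of the other molecules are translates.

If $n=3$, take $g$ with two spin-up electrons. Use the spin-down orbital $\theta(y_i)$ and the spin-up orbitals
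$$\theta(x_i),\qquad\tfrac12\,\theta(x_i)\sum_{j,k}\hat g(x_j,x_i,y_k).$$
The determinants vanish unless every molecule holds the correct number of electrons of each spin. In that case they are block diagonal, and each molecule contributes
$$\tfrac12\hat g(x_1,x_2,y_1)-\tfrac12\hat g(x_2,x_1,y_1)=\hat g.$$

For general $n$, let $\zeta(p)=p^{(1)}+ip^{(2)}$ for $p\in\mathbb R^3$, and $\zeta_{ij}=\zeta(z_j)-\zeta(z_i)$. With products over like-spin pairs $i<j$, define
$$V=\prod\zeta_{ij},\qquad S=\hat g\,\overline V\prod(|\zeta_{ij}|^2+\delta)^{\alpha-1},\qquad\delta=e^{-1/\alpha^2}.$$
Then $S$ is symmetric in like spins, and $SV=\hat g\prod\chi(|\zeta_{ij}|)$ with $\chi(s)=s^2(s^2+\delta)^{\alpha-1}$. Differentiating,
$$|\chi'(s)|\le2s\delta(s^2+\delta)^{\alpha-2}+2\alpha s^{2\alpha-1}.$$
For $\alpha\le c/\log R_0$, on the planar disc of radius $3R_0$, the function $\chi$ is bounded and $\int|\nabla\chi|^2\le C(\delta^{2\alpha}+\alpha)\le C\alpha$. Also $\chi(1)=1-O(\delta)$. By Poincaré's inequality, $\|SV-\hat g\|_{H^1}\le\epsilon$ for some $\alpha=1/\mathrm{poly}(1/\epsilon)$.

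For each spin use the orbitals $\theta,\theta\zeta,\theta\zeta^2,\dots$, one for each electron of that spin in $g$. Multiply one orbital of the molecule by the sum of $S$ over all $n$-element sets of electrons with the spin populations of $g$. The determinants are again block diagonal, and each molecule contributes $SV$.

In both cases the network has size $\mathrm{poly}(N,1/\epsilon)$. It represents a product of molecular states of energy $e+O(\epsilon)$. Lemma 5.1 bounds its energy by $Me+C\epsilon M$, and also gives $E_0\ge Me-CM/a$. ∎

Expanding every $\hat g$ in hat functions writes their product with $(1/\epsilon)^{CN}$ plain determinants, as claimed after Theorem 3.2.

## 6 Discussion

### 6.1 Proof Limitations

Theorem 3.2 uses only the rank of $F$ across the two spins. It therefore also covers backflow within each spin species. It does not cover orbitals that mix spins, or a separate Jastrow factor for each determinant. The gas is dilute, and we have not optimized the constants.

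Some restriction on $J$ is necessary in Proposition 5.5, even for $J\ge0$. The following construction adapts the low-degree sign approximation of parity [29].

Fix $\epsilon$. Approximate $g$ within $\epsilon/M$ in $L^2$ by a normalized antisymmetric step function $\hat g$ on $\mathrm{poly}(M)$ cubes. For well-separated molecules, let $\hat G$ be the product of its translates. Let $D$ be the product of the two Vandermonde determinants in the cube indices. It is nonzero wherever $\hat g$ is. Let $Z$ count the molecules on which $\hat gD<0$.

Under $\hat G^2$, the count $Z$ is a sum of independent bits. It lies in a window of length $O(\sqrt M/\epsilon)$ with probability at least $1-\epsilon^2$. Choose a polynomial $p$ of that degree equal to $(-1)^Z$ on the window, and put $F=p(Z)\prod_bD_b$. Each term in the expansion of $F$ prescribes the occupied cubes on $O(\sqrt M)$ molecules. So $F$ has $e^{O(\sqrt M\log M)}$ determinants. Set $J=|\hat G/F|$ where $Z$ is in the window and $\hat G\ne0$, and $J=0$ elsewhere. Then $\|JF-\hat G\|\le\epsilon$.

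### 6.2 Open Questions

**Unrestricted nodes.** We do not prove a superpolynomial bound when both $J\ge0$ and the orbitals are arbitrary. Theorem 3.3 and the construction above suggest that the answer in $L^2$ is $\exp(N^{1/2+o(1)})$. A proof using only rank would be an average-case sign-rank lower bound.

**Dense matter.** The cusp obstruction in Lemma 5.3 is local, so one expects Theorem 3.2(1) to hold for solids and for the electron gas. This requires a substitute for the product structure of $G$.

**Other reference states.** Geminal and Pfaffian states can have exponential rank across the two spins. Separating their Jastrow versions from backflow would need a different invariant.
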